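# AGM Belief Revision, Tractably: Conditional Limits on Minimal Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AGM postulates are meant to express minimal change, and logics such as Horn and Krom logic are chosen for efficiency. We show that these aims conflict, assuming a circuit version of the Exponential Time Hypothesis (ETH) or of its gap variant (Gap-ETH) at all large input lengths. Consider any base logic that can state $n$ independent facts and forbid single facts and pairs of facts. Take any AGM operator whose results can be queried in polynomial time, whether or not it comes from a total preorder.

We prove that the operator obeys a hidden priority hierarchy. The facts split into small strata, each of which prevails over all later strata together, up to $o(n)$ exceptional facts. The strata have polylogarithmic size under Gap-ETH and size $n^{o(1)}$ under ETH. Consequently, some input is consistent with $n-o(n)$ facts, while the revised base entails no fact outside one stratum. If triples can be forbidden, a comparable loss occurs on most inputs of a distribution that does not depend on the operator. Finally, we classify the finite Boolean constraint languages with constants. For prior beliefs consisting of literals, tractable AGM revision can come within a constant factor of minimal loss only where it can attain the minimum.

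## 1 Introduction

An agent who learns that some of her beliefs cannot hold together must give some of them up. If software is to do this for her, three requirements suggest themselves.

- **Rationality.** The revision satisfies the postulates of Alchourrón, Gärdenfors, and Makinson (AGM) [3].
- **Tractability.** Queries about the revised beliefs can be answered in polynomial time.
- **Economy.** If giving up a small fraction of the beliefs restores consistency, most beliefs are kept.

Economy is a weak quantitative form of minimal change, the principle that motivates the postulates.

Falakh, Rudolph, and Sauerwald [17] characterized the rational operators of every Tarskian logic by preference relations on interpretations. Unlike the relations of Katsuno and Mendelzon [21], these need not be transitive. As next steps they propose representation theorems that account for complexity, and concrete operators for ontology languages. Both depend on the question studied here: what must the preferences of a *tractable* AGM operator look like?

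The question is already of interest for the prior beliefs $\{p_1,\dots,p_n\}$ and inputs made of clauses $\neg p_i$ and $\neg p_i\vee\neg p_j$. In this setting any two of the three requirements can be met (Section 3). Giving up as few facts as possible is the vertex cover problem, which is NP-hard but easy to approximate within a factor of two. Its hardness therefore leaves ample room for an operator that meets all three.

We show that there is no such operator, under the complexity assumptions of Section 2.4. In the following summary, "small" means $(\log n)^{O(1)}$ under Gap-ETH and $n^{o(1)}$ under ETH.

1. In every logic that expresses these clauses, a tractable AGM operator ranks the facts in small strata. Each stratum prevails over all later ones together, apart from $o(n)$ facts (Theorem 5.1). So on some input that is consistent with $n-o(n)$ facts, it keeps only a small number (Corollary 5.2).
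2. If the operator is also tractable on negative clauses with three literals, this loss occurs on most inputs of an explicit distribution. Drawing the operator at random does not help (Theorem 6.1).
3. For finite Boolean constraint languages with constants, and prior beliefs consisting of literals, we determine exactly when a tractable AGM operator can have bounded approximation ratio (Theorem 7.1).

Two obstacles have to be overcome.

- **Lack of Transitivity.** A lower bound for ranking-based operators would miss the additional operators described in [17]. We use only a total relation between sets of facts, and replace best elements by small dominating families (Section 4.1).
- **Lack of a Large Gap.** Because of the factor-two approximation, near-total loss cannot follow from the hardness of vertex cover alone. We instead apply a small hardness gap repeatedly, each time to control the probability that a random set of facts is preferred to a fixed one (Section 4.2).

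Some complexity assumption is unavoidable, since all three requirements can be met if P = NP. Ours are stronger than the usual forms of ETH and Gap-ETH: they concern circuits, and they require hardness at all large input lengths. Every statement that uses them says so.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. Circuits are Boolean, with arbitrary gates of fan-in two.

### 2.1 Base Logics and Postulates

Following [17], a *base logic* consists of sentences, interpretations, a satisfaction relation $\models$, a family of sets of sentences called *bases*, and an operation $\Cup$ on bases. The models of $\Gamma\Cup\Gamma'$ are the common models of $\Gamma$ and $\Gamma'$. An *AGM operator* is a binary operation $\circ$ on bases that satisfies:

- **(G1)** $\mathcal K\circ\Gamma\models\Gamma$.
- **(G2)** If $\mathcal K\Cup\Gamma$ is consistent, then $\mathcal K\circ\Gamma\equiv\mathcal K\Cup\Gamma$.
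- **(G3)** If $\Gamma$ is consistent, so is $\mathcal K\circ\Gamma$.
- **(G4)** Equivalent arguments give equivalent results.
- **(G5)** $(\mathcal K\circ\Gamma)\Cup\Gamma'\models\mathcal K\circ(\Gamma\Cup\Gamma')$.
- **(G6)** If $(\mathcal K\circ\Gamma)\Cup\Gamma'$ is consistent, the converse of (G5) holds.

### 2.2 Facts and Conflicts

Let $n\ge2$. A *conflict set of width $w$* is a set $E$ of non-empty subsets of $[n]$, each with at most $w$ elements. A set $X\subseteq[n]$ is *conflict-free* if it includes no member of $E$. We denote the family of conflict-free sets by $\mathcal I(E)$.

**Definition 2.1 (conflict system).** Let $w\in\{2,3\}$. A *$w$-conflict system of size $n$* in a base logic consists of sentences $\varphi_1,\dots,\varphi_n$, called *facts*, and a base $\Gamma_E$ for each conflict set $E$ of width $w$. Writing $f(\omega)=\{i\mid\omega\models\varphi_i\}$, we require:

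- **(C1)** Every subset of $[n]$ is $f(\omega)$ for some model $\omega$ of $\Gamma_\emptyset$.
- **(C2)** $\omega\models\Gamma_E$ if and only if $\omega\models\Gamma_\emptyset$ and $f(\omega)\in\mathcal I(E)$.

The base $\Gamma_\emptyset$ is a fixed background theory, usually empty.

**Example 2.2.** Take atoms as facts and one negative clause per conflict. This gives 2-conflict systems in Krom logic (2-CNF) and 3-conflict systems in Horn logic. Ground atoms and ground denial constraints work in the same way. In a description logic with nominals, such as $\mathcal{EL}^{++}$, take facts $P_i(a)$ and axioms $\{a\}\sqcap P_i\sqcap P_j\sqcap P_k\sqsubseteq\bot$. Section 8.2 treats languages without nominals.

Suppose $\mathcal K$ entails all the facts. The *loss* of $\mathcal K\circ\Gamma$ is the largest number of facts falsified by one of its models. The *minimal loss* $d$ is the smallest number falsified by a model of $\Gamma$. For $\mathcal K=\{p_1,\dots,p_n\}$ it is the distance minimized by Dalal's operator [11]. A revised base with loss $\ell$ entails at most $n-\ell$ facts.

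### 2.3 The Cost of an Operator

**Definition 2.3 (cost bound).** Fix an operator $\circ$, a base $\mathcal K$, and a conflict system of size $n$. An integer $S\ge n^3$ is a *cost bound* if some circuit with at most $S$ gates decides, given $E$ and $E'$ as bit vectors, whether $(\mathcal K\circ\Gamma_E)\Cup\Gamma_{E'}$ is consistent.

Every polynomial-time operator for Horn or Krom logic has cost bound $n^{O(1)}$ at $\mathcal K=\{p_1,\dots,p_n\}$. The definition also allows unlimited preprocessing of $\mathcal K$, and the revised base need never be written down.

### 2.4 Complexity Assumptions

The problem Gap-3SAT$_\varepsilon$ is to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\varepsilon$-fraction of the clauses. Let $h_\varepsilon(N)$ be the least number of gates that suffices, for each $m\le 8N^3$, to solve it on formulas with $N$ variables and $m$ clauses. We use the following circuit forms of ETH [20] and Gap-ETH [15, 24]. Non-uniform Gap-ETH also appears in [2].

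- **ETH.** For some $\delta>0$ and all large $m$, satisfiability of 3-CNF formulas with $m$ clauses requires $2^{\delta m}$ gates.
- **Gap-ETH.** For some $\varepsilon,\delta>0$ and all large $N$, we have $h_\varepsilon(N)\ge2^{\delta N}$.

Each of them implies

**(H)** There are $\varepsilon,\delta>0$ and $b,N_0\in\mathbb N$ such that $h_\varepsilon(N)\ge 2^{\delta N/(\log N)^b}$ for all $N\ge N_0$.

Gap-ETH is the case $b=0$. For ETH we use Dinur's PCP theorem [14]. It gives $\varepsilon$, $b$, and a polynomial-time reduction from 3SAT with $m$ clauses to Gap-3SAT$_\varepsilon$ with at most $m(\log m)^b$ variables and clauses, for large $m$. Taking $m=\lfloor N/(\log N)^b\rfloor$ and decreasing $\delta$ yields (H).

For $x\ge4$ define
$$\Phi_D(x)=\begin{cases}x^D&\text{if }b=0,\\ x^{D\log\log x}&\text{if }b>0.\end{cases}$$
We will use that $\Phi_D\Phi_{D'}=\Phi_{D+D'}$ and $\Phi_D(x^2)\le\Phi_{4D}(x)$. Constants named $D$ or $D_0$ depend only on the constants in (H).

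## 3 Two Requirements out of Three

A standard way to build AGM operators is to give each $\mathcal K$ a finite *priority list* of bases $P_1,\dots,P_k$ that depends only on the models of $\mathcal K$. Put $P_0=\mathcal K$. Let $\mathcal K\circ\Gamma$ be $\Gamma\Cup P_i$ for the least $i$ that makes this base consistent, and $\Gamma$ if there is no such $i$.

Postulates (G1)–(G4) are immediate. If $(\mathcal K\circ\Gamma)\Cup\Gamma'$ is consistent, then the same case applies to $\Gamma$ and to $\Gamma\Cup\Gamma'$. This gives (G5) and (G6).

The next three examples concern Horn or Krom logic with $\mathcal K=\{p_1,\dots,p_n\}$.

**Example 3.1 (rational and economical).** List all subsets of $\mathcal K$ by decreasing size, breaking ties lexicographically. The loss is always $d$, which is NP-hard to compute.

**Example 3.2 (rational and tractable).** Order the facts and list the subsets of $\mathcal K$ lexicographically. The result is found by going through the facts and keeping each one that can be kept consistently. This is Nebel's linear base revision [26]. If the first fact conflicts with each of the others, the loss is $n-1$ although $d=1$.

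**Example 3.3 (tractable and economical).** If $\Gamma\equiv\Gamma_E$, choose greedily, in a fixed order, a maximal family of pairwise disjoint inclusion-minimal conflicts. Keep all facts outside its union. Every model of $\Gamma$ falsifies a fact in each chosen conflict, so the loss is at most $wd$. On all other arguments use the empty priority list. The resulting operator runs in polynomial time and satisfies (G1)–(G4).

By the last example, the lower bounds below depend on (G5) and (G6).

## 4 Preparing the Lower Bounds

### 4.1 First Problem: Lack of Transitivity

Fix an AGM operator, a base $\mathcal K$, and a $w$-conflict system. Call the families $\mathcal I(E)$ with $E$ of width $w$ *admissible*, and put
$$c(\mathcal I(E))=\{f(\omega)\mid\omega\models\mathcal K\circ\Gamma_E\}.$$
This is well defined by (G4). From (G1) and (C2) we get
$$\{f(\omega)\mid \omega\models(\mathcal K\circ\Gamma_E)\Cup\Gamma_{E'}\}=c(\mathcal I(E))\cap\mathcal I(E').\tag{1}$$
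So the circuit in Definition 2.3 decides whether $c(\mathcal I(E))$ meets $\mathcal I(E')$. Moreover, $c$ obeys Arrow's choice axiom [6].

**Lemma 4.1 (choice).** *Let $\mathcal J\subseteq\mathcal I$ be admissible. Then $\emptyset\ne c(\mathcal I)\subseteq\mathcal I$. If $c(\mathcal I)$ meets $\mathcal J$, then $c(\mathcal J)=c(\mathcal I)\cap\mathcal J$.*

*Proof.* Write $\mathcal I=\mathcal I(E)$ and $\mathcal J=\mathcal I(E')$. The base $\Gamma_E$ is consistent because $\emptyset\in\mathcal I$, so (G1) and (G3) give the first claim. For the second, $(\mathcal K\circ\Gamma_E)\Cup\Gamma_{E'}$ is consistent by (1), and $\Gamma_E\Cup\Gamma_{E'}\equiv\Gamma_{E'}$. By (G4)–(G6) it is equivalent to $\mathcal K\circ\Gamma_{E'}$. Now apply (1) again. ∎

Let $\langle A\rangle$ be the family of subsets of $A$. It is given by the singleton conflicts outside $A$. Since
$$\mathcal I(E)\cup\mathcal I(E')=\mathcal I(\{e\cup e'\mid e\in E,\ e'\in E'\}),\tag{2}$$
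every family $\langle A\rangle\cup\langle B\rangle$ is admissible. It corresponds to the input which says that the true facts all lie in $A$ or all lie in $B$.

**Definition 4.2 (prevalence).** The set $A$ *prevails over* $B$, written $A\unrhd B$, if $c(\langle A\rangle\cup\langle B\rangle)$ meets $\langle A\rangle$.

If $A\unrhd B$, then revision by this input yields a base that entails no fact outside $A$.

**Example 4.3.** Prevalence can be cyclic for a tractable operator. We adapt the Horn example of [12, 17] to Krom logic. Let $V_0,V_1,V_2$ be the sets of literals that give $p_1p_2p_3$ the values $110$, $011$, and $101$.

To revise by $\Gamma$, first try to add $\mathcal K$, and then try to add $\{p_1,p_2,p_3\}$. If both attempts fail, $\Gamma$ is consistent with at most two of the $V_i$, since its models are closed under majority. Add the $V_i$ such that $\Gamma$ is consistent with $V_i$ but not with $V_{i-1}$, with indices modulo 3. If there is none, return $\Gamma$.

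The argument for priority lists shows that this is an AGM operator. For $\mathcal K=\{p_1,\dots,p_n\}$, the sets $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ form a strict cycle.

The following properties hold without transitivity.

**Lemma 4.4 (prevalence).** *Let $\mathcal I$ be admissible.*

*(a) For all $A$ and $B$, we have $A\unrhd B$ or $B\unrhd A$.*

*(b) For $A\in\mathcal I$, the family $c(\mathcal I)$ meets $\langle A\rangle$ if and only if $A\unrhd B$ for all $B\in\mathcal I$.*

*(c) Let $\mathcal I=\mathcal J\cup\langle B\rangle$, where $\mathcal J$ is closed under subsets. Then $c(\mathcal I)$ meets $\mathcal J$ if and only if $A\unrhd B$ for some $A\in\mathcal J$.*

*(d) If $A\unrhd B$, $A\subseteq A'$, and $B'\subseteq B$, then $A'\unrhd B'$.*

*Proof.* Part (a) holds because the values of $c$ are non-empty. For the other parts, Lemma 4.1 gives, for $A,B\in\mathcal I$,
$$c(\langle A\rangle\cup\langle B\rangle)=c(\mathcal I)\cap(\langle A\rangle\cup\langle B\rangle)\quad\text{if the right side is non-empty.}\tag{3}$$

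(b) If $c(\mathcal I)$ meets $\langle A\rangle$, then (3) gives $A\unrhd B$ for each $B\in\mathcal I$. For the converse, apply (3) to some $B\in c(\mathcal I)$.

(c) Each $A\in c(\mathcal I)\cap\mathcal J$ prevails over $B$ by (b). Conversely, let $A\in\mathcal J$ prevail over $B$, and pick $X\in c(\mathcal I)$. If $X\notin\mathcal J$, then $X\subseteq B$. So (3) applies, and $c(\mathcal I)$ meets $\langle A\rangle\subseteq\mathcal J$.

(d) Part (c) with $\mathcal J=\langle A'\rangle$ shows that $c(\langle A'\rangle\cup\langle B\rangle)$ meets $\langle A'\rangle$. Then (b) gives $A'\unrhd B'$. ∎

Among the sets of size at most $j$ there may be no best one. A slightly larger set prevails over all of them.

**Lemma 4.5 (domination).** *Let $\emptyset\ne U\subseteq[n]$ and $j\ge1$. Some non-empty $A\subseteq U$ with $|A|\le j(1+j\log(n+1))$ prevails over every subset of $U$ of size at most $j$.*

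*Proof.* There are at most $(n+1)^j$ such subsets. By Lemma 4.4(a) and averaging, every non-empty collection of sets has a member that prevails over at least half of the collection. Select such a member, delete the sets over which it prevails, and repeat. This ends after at most $1+j\log(n+1)$ rounds. Let $A$ be the union of the selected sets, or any singleton in $U$ if that union is empty. Lemma 4.4(d) gives the claim. ∎

### 4.2 Second Problem: Lack of a Large Gap

Parts (b) and (c) of Lemma 4.4 turn a revision query into a search through all conflict-free sets. We isolate this ability.

**Definition 4.6 (searchable).** A family $\mathcal T$ of subsets of a finite set $U$ is *$S$-searchable* if it is closed under supersets within $U$, and some circuit with at most $S$ gates decides the following problem: given a conflict set $H$ of width 2 on $U$, is some member of $\mathcal T$ conflict-free?

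The next lemma contains all the complexity theory that the conflict systems require.

**Lemma 4.7 (small members).** *Assume (H). There is a constant $D_0$ with the following property. Let $S\ge\max(4,|U|)$, $\rho\ge2$, and $0<\theta\le1$, and let $\mathcal T$ be $S$-searchable on $U$. Suppose that deleting each element of $U$ independently with probability $1/\rho$ leaves a member of $\mathcal T$ with probability at least $\theta$. Then $\mathcal T$ has a member of size at most $\Phi_{D_0}(\rho\log(S/\theta))$.*

We outline the argument here and give the full proof in Appendix A.

*Proof (outline).* Let $2^{-J(u)}$ be the probability that a random subset of density $e^{-u}$ lies in $\mathcal T$. We translate a formula with $N$ variables into random conflicts, so that each assignment gives a random conflict-free set. Satisfying assignments give density $e^{-u}$. Assignments that violate an $\varepsilon$-fraction of the clauses give density at most $e^{-(1+\varepsilon/6)u}$.

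If $J$ rose sharply between these two densities, searching $\mathcal T$ would solve Gap-3SAT too quickly. So $J$ grows in a controlled way. After $O(\log(\rho\log S))$ steps the density is at most $1/(2|U|)$, and at that density $J$ bounds the size of a smallest member. ∎

## 5 Hierarchy Theorem

We can now describe the preferences of an operator with low cost.

**Theorem 5.1.** *Assume (H). There is a constant $D$ with the following property. Take any base logic with a 2-conflict system of size $n$, any AGM operator, any base $\mathcal K$, any cost bound $S$, and any $\rho\ge2$. Then there are a partition of $[n]$ into strata $A_1,\dots,A_r$ and a set $Y\subseteq[n]$ such that*

- *each stratum has at most $\Phi_D(\rho\log S)$ elements,*
- *$|Y|\le n/\rho$, and*
- *$A_i\unrhd(A_{i+1}\cup\dots\cup A_r)\setminus Y$ for every $i$.*

*Proof.* Put $x=\rho\log S$, $\theta=1/(4n)$, and $j=\lfloor\Phi_{D_0}(2\rho\log(S/\theta))\rfloor$.

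*Step I: Choosing the strata.* Let $U_1=[n]$. While $U_i$ is non-empty, take $A_i\subseteq U_i$ from Lemma 4.5 and put $U_{i+1}=U_i\setminus A_i$. This gives a partition into $r\le n$ strata. Since $2\rho\log(4nS)\le6x\le x^4$, we have $j\le\Phi_{16D_0}(x)$. Hence $|A_i|\le j^2x\le\Phi_D(x)$ for $D=32D_0+1$.

*Step II: Searching for sets that defeat a stratum.* Let
$$\mathcal T_i=\{B\subseteq U_{i+1}\mid A_i\text{ does not prevail over }B\}.$$
By Lemma 4.4(d), this family is closed under supersets within $U_{i+1}$. By the choice of $A_i$, it has no member of size at most $j$.

Given a conflict set $H$ of width 2 on $U_{i+1}$, put
$$E=H\ \cup\ \{\{a,v\}\mid a\in A_i,\ v\in U_{i+1}\}\ \cup\ \{\{v\}\mid v\notin U_i\}.$$
Then $\mathcal I(E)$ consists of the subsets of $A_i$ and the subsets of $U_{i+1}$ that are conflict-free for $H$. The set $A_i$ prevails over its own subsets. By Lemma 4.4(b), therefore, $c(\mathcal I(E))$ misses $\langle A_i\rangle$ exactly if some member of $\mathcal T_i$ is conflict-free for $H$.

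By (1), this is decided by the circuit of Definition 2.3, with some inputs fixed and the output gate negated. So $\mathcal T_i$ is $S$-searchable.

*Step III: Choosing the exceptions.* Put each element of $[n]$ into $Y$ independently with probability $1/(2\rho)$. Since $\mathcal T_i$ has no member of size at most $j$, Lemma 4.7 gives
$$\Pr[U_{i+1}\setminus Y\in\mathcal T_i]<\theta.$$
The probability that this event occurs for some $i$ is below $1/4$. By Markov's inequality, $\Pr[|Y|>n/\rho]\le1/2$. Some $Y$ avoids all these events and has the required properties. ∎

Conversely, every ordered partition of the facts is such a hierarchy, with $Y=\emptyset$, for a tractable Horn or Krom operator. It suffices to refine the partition to a linear order and use Example 3.2. The theorem says that all tractable AGM operators share this feature of linear base revision. They also share its cost in lost beliefs.

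**Corollary 5.2.** *Under the assumptions of Theorem 5.1, let $s=\Phi_D(\rho\log S)$. There is a conflict set $E$ of width 2 such that $\Gamma_E$ has a model satisfying at least $n-n/\rho-s$ facts, while $\mathcal K\circ\Gamma_E$ has a model satisfying at most $s$ facts.*

*Proof.* Let $B=[n]\setminus(A_1\cup Y)$, and choose $E$ with $\mathcal I(E)=\langle A_1\rangle\cup\langle B\rangle$. Then $B$ is conflict-free, and $A_1\unrhd B$. ∎

Suppose that $\mathcal K$ entails all facts and $S=n^{O(1)}$. With $\rho=\log n$, the input has minimal loss $O(n/\log n)$. Yet the revised base entails only $(\log n)^{O(1)}$ facts under Gap-ETH, and only $n^{o(1)}$ facts under ETH.

Under Gap-ETH we may also take $\rho=n^\gamma$ with $\gamma=1/(3D)$. Then $s\le\sqrt n$ for large $n$, and the loss exceeds the minimal loss by a factor of $\Omega(n^\gamma)$.

## 6 Random Inputs and Random Operators

The input in Corollary 5.2 depends on the operator. For conflicts of width 2 this dependence is necessary. Veldt [29] proved that growing an independent set greedily in a uniformly random order leaves a vertex cover of expected size at most twice the minimum. So Example 3.2 with a random order has expected loss at most $2d$ on each fixed input of width 2.

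With conflicts of width 3, randomness no longer helps. Given $n$, $\rho$, and an integer $q\ge1$, draw a conflict set as follows.

1. Mark each element of $[n]$ as *suspect*, independently with probability $1/\rho$.
2. Give each element one of $q$ colours, uniformly and independently.
3. Declare $\{u,v,z\}$ a conflict whenever $u\neq v$ have the same colour and $z$ is suspect. Here $z$ may equal $u$ or $v$.

Giving up the suspects always restores consistency, and their expected number is $n/\rho$.

**Theorem 6.1.** *Assume (H). There is a constant $D$ with the following property. Take any base logic with a 3-conflict system of size $n$, any AGM operator, any base $\mathcal K$, and any cost bound $S$. Let $\rho\ge2$, $0<\eta<1$, and*
$$q\ge\Phi_D(\rho\log(S/\eta))/\eta.$$
*If $E$ is drawn as above, then with probability at least $1-\eta$ the base $\mathcal K\circ\Gamma_E$ has a model satisfying at most $q$ facts.*

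*Proof.* For $B\subseteq[n]$ let $\mathcal T_B=\{A\subseteq[n]\mid A\unrhd B\}$. It is closed under supersets by Lemma 4.4(d).

We first show that $\mathcal T_B$ is $3S$-searchable. For $H$ of width 2, equation (2) describes $\mathcal I(H)\cup\langle B\rangle$ by conflicts of width 3. Each of the at most $n^3$ bits of this description is a disjunction of at most three bits of $H$. By Lemma 4.4(c), $\mathcal T_B$ meets $\mathcal I(H)$ exactly if $c(\mathcal I(H)\cup\langle B\rangle)$ does. By (1), this can be decided with $S+2n^3\le3S$ gates.

Now let $B$ be the random set of non-suspects, and let $B'$ be an independent copy. Call a value of $B$ *strong* if $\Pr_{B'}[B'\unrhd B]<\eta/4$, and let $\beta$ be the probability that $B$ is strong. By totality and symmetry,
$$\beta^2=\Pr[B,B'\text{ strong}]\le2\Pr[B\text{ strong and }B'\unrhd B]\le\beta\eta/2.$$
So $\beta\le\eta/2$.

Fix a $B$ that is not strong. Lemma 4.7 gives a set $A\unrhd B$ of size at most $j=\Phi_{D_0}(\rho\log(12S/\eta))$. The argument of $\Phi_{D_0}$ is at most the square of $\rho\log(S/\eta)$. So for $D=8D_0$ we have $j^2\le\eta q$. The colouring is independent of $B$, hence two elements of $A$ share a colour with probability at most $j^2/(2q)\le\eta/2$.

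Suppose that no two do, and let $H$ consist of the pairs of equal colour. Then $A\in\mathcal I(H)$ and $\mathcal I(E)=\mathcal I(H)\cup\langle B\rangle$. By Lemma 4.4(c), $c(\mathcal I(E))$ contains a member of $\mathcal I(H)$. Such a set has at most $q$ elements. ∎

The distribution depends on the operator only through the cost bound. The conclusion therefore persists if the operator is drawn at random, independently of $E$, from operators with cost bound $S$. For $S=n^{O(1)}$ and $\rho=1/\eta=\log n$, we can take $q=(\log n)^{O(1)}$ under Gap-ETH and $q=n^{o(1)}$ under ETH.

## 7 Characterization of the Boolean Fragments

Let $\Lambda$ be a finite set of Boolean relations that contains the constants $\{0\}$ and $\{1\}$. In the base logic $\mathbb B_\Lambda$, sentences apply a relation of $\Lambda$ to atoms from a countable supply. Bases are finite sets of sentences, and $\Cup$ is union. In particular, literals are sentences.

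Here an operator is *tractable* if consistency of $(\mathcal K\circ\Gamma)\cup\Gamma'$ is decidable in polynomial time from $\mathcal K$, $\Gamma$, and $\Gamma'$. It has *ratio* $\lambda$ if its loss is at most $\lambda d$ whenever $\Gamma$ is consistent and $\mathcal K$ is a consistent set of literals, which serve as the facts.

As usual, $\Lambda$ is *Horn*, *dual Horn*, *Krom*, or *affine* if all its relations are closed under coordinatewise conjunction, disjunction, majority, or ternary sum modulo 2, respectively. We use three known results.

- If $\Lambda$ is none of these, then consistency in $\mathbb B_\Lambda$ is NP-complete [28].
- If $\Lambda$ is affine but not Krom, it defines the equations $x\oplus y\oplus z=0$ and $x\oplus y\oplus z=1$ by conjunction and existential quantification [9].
- The distance from a word to a binary linear code is NP-hard to approximate within any constant factor [5].

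**Theorem 7.1.** *Assume (H), and let $\Lambda$ be as above. The following are equivalent.*

*(i) Some tractable AGM operator for $\mathbb B_\Lambda$ has a constant ratio.*

*(ii) Some tractable AGM operator for $\mathbb B_\Lambda$ has ratio 1.*

*(iii) $\Lambda$ is both Horn and dual Horn, or both Krom and affine.*

*Proof.* Clearly (ii) implies (i).

*From (iii) to (ii).* For consistent $\mathcal K$, list the subsets of the set of literals entailed by $\mathcal K$ as in Example 3.1. For inconsistent $\mathcal K$, use the empty list. This defines an AGM operator of ratio 1.

If $\Lambda$ is Horn and dual Horn, each base is equivalent to a set of literals and implications $x\to y$. The largest number of given literals that it can satisfy is then found by a minimum cut. If $\Lambda$ is Krom and affine, each base is equivalent to a set of literals, equalities, and disequalities, and the maximum is found separately in each connected component. In both cases, adding literals one at a time finds the lexicographically first optimum in polynomial time.

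*From (i) to (iii).* Suppose (i) holds and (iii) fails. By (G1) and (G3), consistency is decidable in polynomial time. Since (H) implies P ≠ NP, the language lies in one of the four classes.

If $\Lambda$ is affine, it is not Krom. A linear code can then be described by a base $\Gamma$ of polynomial size with auxiliary atoms, and a target word by a set $\mathcal K$ of literals. Consistency queries with literals construct the relevant part of a model of $\mathcal K\circ\Gamma$. This approximates the distance to the code within a constant factor, a contradiction.

So $\Lambda$ is not affine. We show that it has 2-conflict systems of all sizes whose facts are literals. Let $\Gamma_\emptyset$ fix two extra atoms to 0 and 1. It suffices to express $\neg x\vee\neg y$, with positive literals as facts, or $x\vee y$, with negative literals as facts.

If $\Lambda$ is not dual Horn, some $R\in\Lambda$ contains tuples $s,t$ but not $s\vee t$. Substitute constants where $s$ and $t$ agree, $x$ where $(s_i,t_i)=(1,0)$, and $y$ where $(s_i,t_i)=(0,1)$. The resulting relation contains $10$ and $01$ but not $11$. So it is $\neg x\vee\neg y$ or $x\ne y$, and it is the former if $\Lambda$ is Horn. Dually, if $\Lambda$ is dual Horn but not Horn, we obtain $x\vee y$.

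In the remaining case, $\Lambda$ is Krom and expresses $x\ne y$. Let $\Gamma_\emptyset$ also provide a negated copy of each fact. Choose $R\in\Lambda$ and $s,t,v\in R$ with $s\oplus t\oplus v\notin R$. Each column $(s_i,t_i,v_i)$ is constant or, up to negation, one of $100$, $010$, $001$. Substitute the corresponding constant or literal over $x,y,z$.

This gives a Krom relation that contains $100$, $010$, $001$, and their majority $000$, but not $111$. It therefore implies a negative clause with exactly two variables, say $\neg x\vee\neg y$. Setting $z=0$ leaves precisely this clause.

In each case the bases $\Gamma_E$ are computable in polynomial time, so the operator has polynomial cost. Corollary 5.2 with $\rho=\log n$ contradicts (i). ∎

Without the postulates, Krom languages and negative clauses of bounded width form an intermediate class: minimal loss is NP-hard but approximable within a constant factor [7]. Under (H), the AGM postulates remove this class.

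## 8 Further Discussion

### 8.1 Sharpness of the Bounds

Let $\mathcal K=\{p_1,\dots,p_n\}$. The following two propositions need no complexity assumption. The first shows that, for polynomial cost, the Gap-ETH bound $(\rho\log n)^{O(1)}$ is optimal up to the exponent.

**Proposition 8.1.** *Horn and Krom logic have polynomial-time AGM operators with the following property. If $2\le\rho\le n$ and $d\le n/\rho$, then $\mathcal K\circ\Gamma$ entails at least $\frac14\max(\rho,\log n)$ facts.*

*Proof.* Let $\ell=\lceil\log n\rceil$, and split $[n]$ into at most $2n/\ell$ blocks of size at most $\ell$. List, by decreasing size, the sets of facts indexed by an interval of $[n]$ or by a subset of a block. The list has $O(n^2)$ entries.

Some $X\subseteq[n]$ with $|X|=n-d\ge n/2$ is consistent with $\Gamma$. It includes an interval of length at least $(n-d)/(d+1)\ge\rho/4$. It also has at least $\ell/4$ elements in some block. ∎

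In Krom logic, a very small minimal loss can be exploited. The construction uses hashing in the manner of colour coding [4].

**Proposition 8.2.** *Krom logic has a polynomial-time AGM operator whose loss at $\mathcal K$ is at most $2+\frac12d^2\log n$ on every consistent input.*

*Proof.* For $k=1,\dots,n$ let $P_k=\{p_i\vee p_j\mid i\ne j,\ i\equiv j \pmod k\}$, and use this priority list. A model of $P_k$ falsifies at most $k$ facts.

Take a model of $\Gamma$ that falsifies $d$ facts. It satisfies $P_k$ unless $k$ divides the difference of two of their indices. In particular it satisfies $P_n$. If each $k\le m$ divides such a difference, then $\operatorname{lcm}(1,\dots,m)$ divides the product of the differences, which is at most $n^{d^2/2}$. Since $\operatorname{lcm}(1,\dots,m)\ge2^{m-1}$ [25], we get $m\le1+\frac12d^2\log n$. ∎

The loss is also at most $n$, and it is zero if $d=0$. So under Gap-ETH, the best ratio of a tractable Krom operator at $\mathcal K$ lies between $\Omega(n^\gamma)$ and $O(\sqrt{n\log n})$.

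### 8.2 Ontology Languages without Nominals

In DL-Lite and $\mathcal{EL}_\bot$, a conflict between $P_i(a)$ and $P_j(a)$ is stated by declaring $P_i$ and $P_j$ disjoint. This also constrains other individuals, so (C2) fails. Our results still apply to operators that satisfy Hansson's inclusion postulate [19].

**Proposition 8.3.** *Theorems 5.1 and 6.1 and Corollary 5.2 remain true if (C1) and (C2) are replaced by the following conditions.*

*(a) The sets $f(\omega)$ with $\omega\models\Gamma_E$ are exactly the members of $\mathcal I(E)$.*

*(b) Up to equivalence, $\Gamma_E$ depends only on $\mathcal I(E)$, and $\Gamma_E\Cup\Gamma_{E'}\equiv\Gamma_{E\cup E'}$.*

*(c) Each $\mathcal K\circ\Gamma_E$ is equivalent to $\Gamma_E\cup\{\varphi_i\mid i\in X_E\}$ for some $X_E\subseteq[n]$.*

*Proof.* By (a) and (c), $c(\mathcal I(E))$ consists of the supersets of $X_E$ in $\mathcal I(E)$. By (b), the base $(\mathcal K\circ\Gamma_E)\Cup\Gamma_{E'}$ is equivalent to $\Gamma_{E\cup E'}\cup\{\varphi_i\mid i\in X_E\}$. Together with (a), this gives (1). Condition (b) also gives $\Gamma_E\Cup\Gamma_{E'}\equiv\Gamma_{E'}$ when $\mathcal I(E')\subseteq\mathcal I(E)$, so Lemma 4.1 holds. The later proofs use only (a), (1), and that lemma. ∎

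Disjointness axioms satisfy (a) and (b), with width 2 in DL-Lite and width 3 in $\mathcal{EL}_\bot$. If $\mathcal K$ is the set of facts, then (c) follows from (G1) and inclusion, that is, $\mathcal K\circ\Gamma\subseteq\mathcal K\cup\Gamma$.

## 9 Related Work

Table 1 places our bounds beside the known guarantees.

| Polynomial-time operator | Conflicts of width 2 | Conflicts of width 3 |
|---|---|---|
| (G1)–(G4) only | loss $\le2d$ is possible | loss $\le3d$ is possible |
| AGM, drawn at random | expected loss $\le2d$ is possible [29] | near-total loss (Theorem 6.1) |
| AGM, fixed | near-total loss (Corollary 5.2) | near-total loss (Theorem 6.1) |

*Table 1. "Near-total loss" means loss $n-n^{o(1)}$ on some input with $d=o(n)$, assuming (H).*

**Representation theorems.** Delgrande and Peppas [12] and Delgrande, Peppas, and Woltran [13] obtain total preorders in weak logics by adding an acyclicity postulate. Falakh, Rudolph, and Sauerwald [17] characterize the operators without it. Lemma 4.4(b) is an analogue, for sets of facts, of their compatibility condition. These characterizations do not depend on the cost of the operator, whereas Theorem 5.1 derives structure from low cost.

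**Complexity of revision.** Eiter and Gottlob [16] and Nebel [26] determine the complexity of many revision schemes. Creignou, Pichler, and Woltran [10] show that Dalal's operator remains $\Theta_2^p$-complete on formulas that are both Horn and Krom. Behrisch, Hermann, Mengel, and Salzer [7] classify the approximability of nearest models without imposing revision postulates. Klumpp and Ribeiro [22] study the computability of AGM contraction. We know of no earlier published bound on the loss of all tractable AGM operators that goes beyond the hardness of the underlying optimization problem.

**Techniques.** The conflicts in Appendix A form a sampled version of the consistency graph of Feige et al. [18], in the spirit of randomized graph products [8]. Fixing the random choices is Adleman's argument [1]. The use of small dominating families as advice comes from Ko's work on P-selective sets [23]. Papadimitriou, Schapira, and Singer [27] proved a result of similar shape in mechanism design, where truthfulness and tractability together prevent good approximation. Their proof uses shattering. The ingredient added here is the repeated bound on the growth of $J$.

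## 10 Summary and Conclusion

Under the stated circuit forms of ETH or Gap-ETH, tractability forces an AGM operator into a priority hierarchy as soon as the logic has binary conflicts between facts. Non-transitive preferences do not avoid this. The hierarchy makes the operator discard almost all facts on some input where almost all could be kept. With ternary conflicts, such a loss also occurs on random inputs.

A designer who wants worst-case economy in these logics must therefore weaken the postulates or accept superpolynomial cost. For binary conflicts there is a third option, a random priority order with a guarantee in expectation.

We have not determined the exponent $D$, and we do not know whether $\sqrt n$ is the right order for the ratio in Krom logic. It is also open whether a weaker form of Corollary 5.2 follows from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ alone.

## A Proof for Lemma 4.7

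Let $\varepsilon,\delta,b,N_0$ be as in (H), and let $U,\mathcal T,S,\rho,\theta$ be as in the lemma. For $u>0$, let $R_u$ contain each element of $U$ independently with probability $e^{-u}$. Put
$$J(u)=-\log\Pr[R_u\in\mathcal T],\qquad a(u)=J(u)+\log S\ge2.$$
The family $\mathcal T$ is non-empty and closed under supersets, so $J$ is finite and non-decreasing.

### A.1 One Step

**Lemma A.1 (growth).** *There is a constant $C\ge1$, depending only on the constants in (H), such that for all $u>0$,*
$$a\big((1+\varepsilon/6)u\big)\le C\,a(u)\,(\log a(u))^b.$$

*Proof.* Write $u'=(1+\varepsilon/6)u$, $a=a(u)$, and $p=2^{-J(u)}$. Let $N=\lceil C_0\,a(\log a)^b\rceil$, where $C_0\ge1$ is chosen in Step IV. It suffices to show that $J(u')\le J(u)+N+2$, since then $C=C_0+3$ works. Suppose instead that
$$2^N\,2^{-J(u')}<p/4.\tag{4}$$
We build a circuit for Gap-3SAT$_\varepsilon$ on formulas with $N$ variables and any given number $m$ of clauses, where $1\le m\le8N^3$.

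*Step I: From formulas to conflicts.* For each clause $\ell_1\vee\ell_2\vee\ell_3$, form the seven *terms* obtained from $\ell_1\wedge\ell_2\wedge\ell_3$ by negating at most two of the literals. An assignment satisfies exactly one of these terms if it satisfies the clause, and none otherwise. So an assignment that violates $k$ clauses violates exactly $6m+k$ of the $7m$ terms.

A *seed* gives each $v\in U$ a subset of the $7m$ term positions. Each position is given to each $v$ independently with probability $1-e^{-u/(6m)}$. This distribution does not depend on the formula.

Given a seed and a formula, let $L_v$ be the set of literals in the terms given to $v$. Let $H$ consist of all sets $\{v,v'\}$, with $v=v'$ allowed, such that $L_v\cup L_{v'}$ contains complementary literals. The seed *accepts* the formula if some member of $\mathcal T$ is conflict-free for $H$.

*Step II: Acceptance probabilities.* For an assignment $\sigma$, let $X_\sigma$ be the set of those $v$ for which $\sigma$ satisfies all of $L_v$. A set is conflict-free exactly if it is included in some $X_\sigma$. Since $\mathcal T$ is closed under supersets, the seed accepts exactly if $X_\sigma\in\mathcal T$ for some $\sigma$.

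An element lies in $X_\sigma$ exactly if it was given none of the terms that $\sigma$ violates. If $\sigma$ violates $k$ clauses, then $X_\sigma$ is therefore distributed as $R_{u(1+k/(6m))}$.

So a satisfiable formula is accepted with probability at least $p$. If every assignment violates at least $\varepsilon m$ clauses, then each $X_\sigma$ lies in $\mathcal T$ with probability at most $2^{-J(u')}$. By a union bound over the $2^N$ assignments and (4), such a formula is accepted with probability below $p/4$.

*Step III: Fixing the seeds.* Draw $t=\lceil40m\ln(2N)/p\rceil$ independent seeds, and answer "satisfiable" if at least $tp/2$ of them accept. By the Chernoff bounds, the error probability on each formula that meets the promise is at most
$$e^{-tp/12}<(2N)^{-3m}.$$
There are at most $(2N)^{3m}$ formulas, so some choice of seeds is correct on all of them.

For a fixed seed, $H$ can be computed from the formula with $|U|^2N^{O(1)}$ gates, and acceptance needs at most $S$ more. Hence, for an absolute constant $\kappa$,
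$$h_\varepsilon(N)\le2^{J(u)}S^2N^\kappa\le2^{2a}N^\kappa.\tag{5}$$

*Step IV: Choosing $C_0$.* Since $\log a\ge1$, we have $\log N\le(\log(2C_0)+1+b)\log a$. Thus
$$\frac N{(\log N)^b}\ge\frac{C_0\,a}{(\log(2C_0)+1+b)^b}.$$
Also $N\ge C_0$. So a large enough $C_0$, depending only on $\delta$, $b$, and $N_0$, ensures that $N\ge N_0$ and that both $2a$ and $\kappa\log N$ are below $\delta N/(2(\log N)^b)$. Then (5) contradicts (H). ∎

### A.2 Iteration

Put $x=\rho\log(S/\theta)\ge4$ and $u_0=-\ln(1-1/\rho)\ge1/\rho$. The hypothesis of Lemma 4.7 gives $a(u_0)\le\log(S/\theta)\le x$.

Let $u_i=(1+\varepsilon/6)^iu_0$, and let $k$ be least with $u_k\ge\ln(2S)$. Since $\rho\ln(2S)\le2x$, we have $k\le C_1\log x$, where $C_1$ depends only on $\varepsilon$.

We claim that $a(u_k)\le\Phi_{D_0}(x)$ for a suitable constant $D_0$. If $b=0$, Lemma A.1 gives
$$a(u_k)\le C^kx\le x^{1+C_1\log C}.$$
If $b>0$, choose $D_0\ge1$ so large that $1+C_1\log(CD_0^b)+2bC_1\le D_0$, and put $M=\Phi_{D_0}(x)$. As long as $a(u_i)\le M$, the next step multiplies it by at most $C(\log M)^b\le CD_0^b(\log x)^{2b}$. By induction, for every $i\le k$,
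$$a(u_i)\le x\big(CD_0^b(\log x)^{2b}\big)^i\le x^{\,1+C_1\log(CD_0^b)+2bC_1\log\log x}\le M.$$
This proves the claim.

Finally, let $j$ be the size of a smallest member of $\mathcal T$. Since $|U|e^{-u_k}\le1/2$,
$$2^{-J(u_k)}\le\Pr[\,|R_{u_k}|\ge j\,]\le\binom{|U|}{j}e^{-u_kj}\le2^{-j}.$$
Therefore $j\le J(u_k)\le\Phi_{D_0}(x)$, which proves Lemma 4.7. ∎
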